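# Minimax rates for varying coefficient regression with noninvertible errors and a k-wise independent design

Claude

*Autonomous unpublished manuscript*

**Abstract** Limit theory for kernel estimators with dependent data often restricts the design only through the joint laws of a few points at a time. We ask how much can be gained from the error dependence under such an assumption. We estimate an $s$-smooth slope function at a point, in a varying coefficient model with a normal regressor, a uniform index variable and $k$-wise independent design points. The errors are stationary, Gaussian and independent of the design. Their spectral density is bounded and has finitely many zeros, of highest order $2a$, where $1/2<a<2s^2$. For $k=2,3$, the usual rate $n^{-s/(2s+1)}$ is optimal up to a logarithmic factor. For $4\le k\le 7$, the minimax rate in probability is exactly $n^{-\rho}$ with
$$\rho=\frac{s(4as+4a-1)}{(2s+1)(2s+4a-1)}.$$
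For $k\ge8$, a strictly faster rate is attainable. With the errors and design marginals simulated by Bandyopadhyay and Maity (2018), and $s=2$, the optimal rate under four-wise independence is $n^{-22/35}$, whereas their local linear estimator has rate $n^{-2/5}$.

**Keywords** Limited independence · Minimax lower bound · Noninvertible moving average · Varying coefficient model

## 1 Introduction

Varying coefficient models allow regression coefficients to change smoothly with an index variable. Bandyopadhyay and Maity (2018), henceforth BM, derived the limit law of local polynomial estimators in these models for dependent data, extending Robinson (2011). Their errors form a general linear process, which need not be invertible. Their design is not assumed independent, and is described through joint densities of at most four points. Under short-range dependence they obtain the classical rate of Stone (1980). Their Remark 1 suggests that exploiting the error dependence might improve efficiency, and leaves the question open.

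Earlier work on random designs points to a gain in the constant only. This is what prewhitening achieves for invertible errors (Xiao et al. 2003; Su and Ullah 2006). The minimax bounds of Yang (2001) and Kulik and Raimondo (2009), for an independent and identically distributed (iid) design, are never faster than the classical rate. Their lower bounds use $\operatorname{tr}\Gamma^{-1}=O(n)$, where $\Gamma$ is the error covariance matrix. This fails for the errors in BM's simulation, whose spectral density has zeros. Faster rates are known for antipersistent errors under a fixed design (see Caron et al. 2020), but there the gain comes from the ordering of the design points.

In this article we show that, for errors with spectral zeros, the possible gain depends on how many design points at a time are assumed independent. Under the conditions in the abstract, three-wise independence guarantees no polynomial gain. Four-wise independence guarantees one, and we find its exact order. Five-, six- and seven-wise independence give nothing more, while eight-wise independence gives a further polynomial gain. We know of no earlier minimax result of this kind.

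The main step is the construction of an exactly seven-wise independent design in which a bump in the slope function is cancelled, near the spectral zeros, by a perturbation elsewhere. Its closest antecedent is the bounded random walk with pairwise independent steps of Benjamini et al. (2006). We use the duality and hypercontractivity method of O'Donnell and Zhao (2018). Their theorem requires bounded low-degree Fourier weight, which is not available here, so we add an extrapolation argument and operator norm estimates.

Section 2 gives the model and the estimator. Section 3 states the results, and Sect. 4 applies them to BM's simulation model. The theorems are proved in Sect. 5 and the supporting lemmas in the Appendix.

## 2 Varying coefficient model with a k-wise independent design

### 2.1 Model specification

We observe $W_i=(X_i,Z_i)$ and
$$Y_i=\theta_1(Z_i)+X_i\theta_2(Z_i)+e_i,\qquad i=1,\dots,n,$$
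and estimate $\theta_2(z)$ at a fixed $z\in(0,1)$. Let $\mathcal D_k$ be the set of design laws under which any $k$ of the $W_i$ are iid with law $N(0,1)\otimes U(0,1)$. As in BM, the design may be a triangular array. We impose two conditions.

**(R)** $\theta_1,\theta_2\in\mathcal H^s$, a Hölder ball of fixed radius and smoothness $s$ on $[0,1]$.

**(E)** The errors are centred, stationary, Gaussian and independent of the design, with $Ee_0e_j=(2\pi)^{-1}\int\psi(\lambda)e^{\mathrm ij\lambda}d\lambda$. For some $a>1/2$, some finite symmetric subset $\Lambda$ of the circle and some $\lambda_0\in\Lambda$,
$$c\operatorname{dist}(\lambda,\Lambda)^{2a}\le\psi(\lambda)\le C|\lambda-\lambda_0|^{2a}\quad\text{for all }\lambda .$$

Distances are taken on the circle. Condition (E) covers every stationary Gaussian ARMA process with moving average roots on the unit circle, with $a$ their largest multiplicity.

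Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, on $\theta$ or on the design law. We fix a smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/3,2/3]$.

### 2.2 Estimation

Define
$$\rho_0=\frac{2as}{2s+4a-1},\qquad \rho_j=\frac{s}{2s+1}\Big(1+\frac{2a-1}{a}\rho_{j-1}\Big),\qquad m_j=\lceil n^{\rho_j/s}\rceil .$$
Since $a>1/2$, the $\rho_j$ increase strictly to $as/(a+s)$. The exponent in the abstract is $\rho_1$.

Let $\mathcal L$ be the space of functions $g(x,\zeta)=q_1(\zeta)+xq_2(\zeta)$ with $q_1,q_2\in L_2[0,1]$ and $\int q_1=0$, with inner product $\langle g,g'\rangle=Eg(W_1)g'(W_1)$. Put $f=\theta_1-\int\theta_1+x\theta_2\in\mathcal L$.

Let $S_m\subset\mathcal L$ be the subspace in which $q_1,q_2$ are piecewise polynomials of degree $\lceil s\rceil-1$ on $m$ equal bins. Let $\Pi_m$ be the projection on $S_m$ and $\{\varphi_l\}$ an orthonormal basis of it. Standard properties of piecewise polynomials give
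$$\sum_l\varphi_l^2\le Cm(1+x^2),\qquad |f-\Pi_mf|\le Cm^{-s}(1+|x|).\tag{1}$$
Multiplying the piecewise polynomial projection kernel at $z$ by $x$ gives $\ell^{(m)}\in S_m$ with
$$\|\ell^{(m)}\|^2\le Cm,\qquad|\langle\ell^{(m)},f\rangle-\theta_2(z)|\le Cm^{-s}.\tag{2}$$

Fix $j\ge1$ and a constant $K$. Split the sample into $j+1$ consecutive parts of equal length, numbered $0,\dots,j$. Cut part $i$ into $r_i\asymp n/b_i$ consecutive blocks of length $2b_i$, discarding remainders, where
$$b_0=\lfloor n/(Km_0^2)\rfloor,\qquad b_i=\lceil m_{i-1}^{s/a}\rceil\quad(i\ge1).$$
For $s>1/2$, all the $b_i$ and $r_i$ tend to infinity.

Put $w^0=(\phi(\nu/b_i)\cos\lambda_0\nu)_{\nu\le b_i}$, and let $w$ be $(w^0,-w^0)$ scaled to unit length. For block $t$ of part $i$, let $V_t(g)$, $\tilde Y_t$ and $\tilde e_t$ be the $w$-weighted sums of the values of $g(W)$, $Y$ and $e$. The weights sum to zero, so $\tilde Y_t=V_t(f)+\tilde e_t$. Define
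$$U_i(g)=\frac1{r_i}\sum_tV_t(g)\tilde Y_t,\qquad \Delta_i(g,g')=\frac1{r_i}\sum_tV_t(g)V_t(g')-\langle g,g'\rangle .$$
Let $D_ig\in S_{m_{i-1}}$ represent the functional $\Delta_i(g,\cdot)$ on $S_{m_{i-1}}$, where $m_{-1}=m_0$.

Regard $D_0$ and $G=I+D_0$ as operators on $S_{m_0}$. The pilot estimator is $\hat f=G^{-1}\sum_lU_0(\varphi_l)\varphi_l$ if $\|D_0\|\le1/2$, and zero otherwise. Put $\ell_j=\ell^{(m_j)}$ and $\ell_{i-1}=D_i\ell_i$. Our estimator is
$$\hat\theta^{(j)}=\sum_{i=1}^j(-1)^{j-i}U_i(\ell_i)+(-1)^j\langle\ell_0,\hat f\rangle .$$
It depends on the error law only through $a$ and $\lambda_0$. The successive corrections are in the spirit of Robins et al. (2008). Taking $r_0\asymp m_0^2$ is the second moment device used for subspace embeddings by Nelson and Nguyen (2013).

## 3 Main results

**Theorem 1** *Assume (R) and (E) with $s>1/2$, and let $j\ge1$. For every $\varepsilon>0$ there are $K$ and $C$ such that, for all large $n$,*
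$$\sup_{P\in\mathcal D_{4j}}\ \sup_{\theta_1,\theta_2\in\mathcal H^s}P\big(|\hat\theta^{(j)}-\theta_2(z)|\ge Cn^{-\rho_j}\big)\le\varepsilon .$$

In the two lower bounds we take $\theta_1=0$. The infimum is over all estimators, which may use $\psi$ and the design law $P_n$.

**Theorem 2** *Assume (E) with $1/2<a<2s^2$. There are $c>0$ and laws $P_n\in\mathcal D_7$ such that, for all large $n$,*
$$\inf_{\hat\theta}\sup_{\theta_2\in\mathcal H^s}P_n\big(|\hat\theta-\theta_2(z)|\ge cn^{-\rho_1}\big)\ge c .$$
*Under $P_n$, the pairs $(|X_i|,Z_i)$ are fully independent.*

**Theorem 3** *Assume (E) and $s>0$. There are $c>0$ and laws $P_n\in\mathcal D_3$ such that, for all large $n$,*
$$\inf_{\hat\theta}\sup_{\theta_2\in\mathcal H^s}P_n\big(|\hat\theta-\theta_2(z)|\ge cn^{-s/(2s+1)}(\log n)^{-2a}\big)\ge c .$$

On $\mathcal D_2$, the estimator $n^{-1}\sum_i\ell^{(m)}(W_i)Y_i$ has bias $O(m^{-s})$ and variance $O(m/n)$, so it attains $n^{-s/(2s+1)}$. The classes $\mathcal D_k$ decrease with $k$, which gives the following.

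**Corollary** *Assume (R) and (E) with $1/2<a<2s^2$. The minimax rate in probability over $\mathcal D_k$ is $n^{-s/(2s+1)}$, up to a logarithmic factor, for $k=2,3$. It is exactly $n^{-\rho_1}$ for $4\le k\le7$. It is $O(n^{-\rho_2})$ for $k\ge8$, where $\rho_2>\rho_1$.*

**Remark 1** The design in Theorem 2 satisfies every condition on the joint laws of at most seven points that the iid design satisfies. Hence no theory based on such conditions, and covering the iid design, can guarantee a rate faster than $n^{-\rho_1}$ in this model. We do not use the specific regularity conditions in BM's supplement.

**Remark 2** We do not determine the exact rate for $k\ge8$, or for $4\le k\le7$ when $a\ge2s^2$. We also do not know whether the logarithm in Theorem 3 is needed.

## 4 The simulation model of BM

BM simulate the model of Sect. 2.1 with $e_i=(\epsilon_{i-2}+\dots+\epsilon_{i+2})/5$ and standard normal innovations. Then
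$$\psi(\lambda)=\frac{\sin^2(5\lambda/2)}{25\sin^2(\lambda/2)},$$
so (E) holds with $a=1$ and $\Lambda=\{\pm2\pi/5,\pm4\pi/5\}$. For $s=2$, their local linear estimator has rate $n^{-2/5}$. Our theorems give the following rates for the slope.

| Order of independence | Attainable rate | Lower bound |
|---|---|---|
| $k=2,3$ | $n^{-2/5}$ | $n^{-2/5}(\log n)^{-2}$ |
| $k=4,5,6,7$ | $n^{-22/35}$ | $n^{-22/35}$ |
| $k\ge8$ | $n^{-114/175}$ | not determined |

The optimal rate under four-wise independence is thus faster than $n^{-1/2}$. As $k$ grows, the attainable exponents tend to $2/3$.

## 5 Proof of Theorems

### 5.1 Proof of Theorem 1

*The filtered errors.* Write $b=b_i$, and let a hat denote the Fourier transform of a sequence. We have $|w^0|^2\asymp b$. Repeated summation by parts, (E) and the evenness of $\psi$ give
$$|\hat w^0(\lambda)|^2\psi(\lambda)/|w^0|^2\le Cb^{1-2a}\sum_\pm(1+b|\lambda\pm\lambda_0|)^{-2}.$$
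For any real vector $x$, the integral of $|\hat x(b\lambda)|^2$ over an arc of length $2\pi/b$ is $2\pi|x|^2/b$. Summing over $b$ such arcs, with $x$ indexed by half-blocks, gives
$$\|\operatorname{Cov}(\tilde e)\|\le Cb_i^{-2a}.\tag{3}$$

*The iid design.* Let $N_i(g)=r_i^{-1}\sum_tV_t(g)\tilde e_t$. For fixed $g,g'\in\mathcal L$,
$$E\Delta_i(g,g')^2\le r_i^{-1}\{3\|g\|^2\|g'\|^2+Eg(W_1)^2g'(W_1)^2\}.$$
Also $E(1+X_1^2)g(W_1)^2\le4\|g\|^2$. With $m=m_{i-1}$, (1) and (3) therefore give
$$E\|D_ig\|^2\le\frac{Cm\|g\|^2}{r_i},\quad E\Delta_i(g,f-\Pi_mf)^2\le\frac{Cm^{-2s}\|g\|^2}{r_i},\quad EN_i(g)^2\le\frac{Cb_i^{-2a}\|g\|^2}{r_i}.\tag{4}$$
For $i\ge1$,
$$U_i(\ell_i)=\langle\ell_i,f\rangle+\langle\ell_{i-1},f\rangle+R_i,\qquad R_i=\Delta_i(\ell_i,f-\Pi_{m_{i-1}}f)+N_i(\ell_i).$$
The function $\ell_i$ depends only on the design in parts $i+1,\dots,j$. Moreover,
$$b_i^{-2a}/r_i\asymp m_{i-1}^{-2s}/r_i\asymp m_i^{-2s-1}.$$
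Downward induction from (2), using (4), gives
$$E\|\ell_i\|^2\le Cm_i^{2s+1}m_j^{-2s}\quad(i\ge0),\qquad ER_i^2\le Cm_j^{-2s}\quad(i\ge1).\tag{5}$$
Put $\zeta=D_0(f-\Pi_{m_0}f)$. Since $r_0\asymp Km_0^2$, (4) also gives
$$E\|D_0\|_F^2\le C/K,\qquad E\|\zeta\|^2\le Cm_0^{-2s-1}.\tag{6}$$

*General designs.* After averaging over the errors, each quantity in (5) and (6) is a sum of functions of at most $4j$ design points. Hence (5) and (6) hold for every $P\in\mathcal D_{4j}$.

Choose $K$ so that $P(\|D_0\|>1/2)\le\varepsilon/2$. On the complementary event, telescoping gives
$$\hat\theta^{(j)}-\langle\ell_j,f\rangle=\sum_{i=1}^j(-1)^{j-i}R_i+(-1)^j\{\langle\ell_0,G^{-1}\zeta\rangle+N_0(G^{-1}\ell_0)\}.$$
Here $|\langle\ell_0,G^{-1}\zeta\rangle|\le2\|\ell_0\|\|\zeta\|$. By (3), the variance of the last term given the design is at most
$$Cb_0^{-2a}r_0^{-1}\langle\ell_0,G^{-1}\ell_0\rangle\le C_Km_0^{-2s-1}\|\ell_0\|^2 .$$
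By (5), (6) and Markov's inequality, every term is $O_P(m_j^{-s})$, uniformly in $P$ and $\theta$. The result follows from (2). □

### 5.2 Lemmas for the lower bounds

Put $Q(A)=A'\Gamma^{-1}A$ for $A\in\mathbb R^n$, and $\gamma=n^{-a-1}$.

**Lemma 1** *Suppose that $\kappa\sum_{l=0}^N\xi_lg_l\in\mathcal H^s$ whenever $\max|\xi_l|\le1$, where $\kappa>0$ is a constant, and that $g_l(z)=0$ for $l\ge1$. Suppose that, with design probability at least $\pi_0$, some $x\in\mathbb R^{N+1}$ with $x_0=1$ satisfies*
$$|x|^2+Q\Big(\big(X_i\textstyle\sum_lx_lg_l(Z_i)\big)_{i\le n}\Big)\le M .$$
*Then, for some $\theta_2\in\mathcal H^s$, any given estimator errs by at least $c|g_0(z)|M^{-1/2}$ with probability at least $\pi_0/4$.*

For an interval $I$ of indices, let $\mathcal W_I$ be the real span of the real and imaginary parts of $(i^\nu e^{\mathrm i\lambda i})_{i\in I}$, for $\lambda\in\Lambda$ and $0\le\nu<\lceil a\rceil$. Let $P_I$ be the projection on $\mathcal W_I$ and $P_I^\perp$ the complementary projection in $\mathbb R^I$. Vectors are extended by zero outside $I$. Put $d=\lceil a\rceil|\Lambda|$.

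**Lemma 2** *We have $Q(A)\le Cn^{2a}|A|^2$. If $|I|=b$ is large, $\mathcal W_I$ has an orthonormal basis whose matrix has rows $w_i\in\mathbb R^d$ with $|w_i|^2\le C/b$. For each coordinate vector $\delta_i$ with $i\in I$, $Q(P_I^\perp\delta_i)\le Cb^{2a-1}$.*

We identify a law on a sign cube with its density relative to the uniform law. We write $\sigma^S=\prod_{l\in S}\sigma_l$ and $\hat\mu(S)=E_\mu\sigma^S$.

**Lemma 3** *Let $v_1,\dots,v_N,y\in\mathbb R^d$ have lengths at most $(\log n)^{-1/4}$, with $\sum|v_l|^2\le C$. Suppose that*
$$\sum_l\sin^2\langle\xi,v_l\rangle\ge c\min(|\xi|^2,\log^2n)-1\quad\text{for }|\xi|\le\gamma^{-2}.\tag{7}$$
*Then there is a law $\mu$ on $\{\pm1\}^N$, supported on $\{|\sum\sigma_lv_l+y|\le\gamma\}$, such that for $1\le|S|\le7$,*
$$|\hat\mu(S)|\le C\prod_{l\in S}|v_l|\quad(|S|\text{ even}),\qquad|\hat\mu(S)|\le C|y|\prod_{l\in S}|v_l|\quad(|S|\text{ odd}).\tag{8}$$

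**Lemma 4** *Let $H$ be a function on a sign cube, and $H^{\le7}$ its part of degree at most 7. There is $\tilde H$ with $\tilde H^{\le7}=H^{\le7}$ and $\|\tilde H\|_\infty\le e^7\|H^{\le7}\|_2$. If $H$ is even or odd, $\tilde H$ may be taken to have the same parity.*

The next lemma is the core of the argument. Consider the cube with coordinates $\sigma_{tl}$ and $\eta_T$. Here $t\le r$ indexes rows, $l\le m$ indexes columns, $r,m\le n$, and the sets $T$ partition the rows. Given laws $\mu_t$ on $\{\pm1\}^m$, define the *planted law* $\mu$ as follows. Draw $u\in\{\pm1\}^m$ and $\eta$ uniformly and independently. Then draw the rows independently, so that $(\eta_Tu_l\sigma_{tl})_l$ has law $\mu_t$ for $t\in T$. The law $\mu$ is that of $(\sigma,\eta)$.

**Lemma 5** *Suppose that each $\mu_t$ satisfies (8) with vectors $v_{tl}$ and $y_t$. Suppose also that, for all $t$, $T$ and $l\ne l'$,*

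- (C1) $\sum_l|v_{tl}|^2\le C$, $\ |v_{tl}|\le n^{-c}$ *and* $\sum_{t\in T}|y_t|^2\le n^{-c}$;
- (C2) $\sum_t|v_{tl}|^2|v_{tl'}|^2\le C$;
- (C3) $\sum_t|y_t|^2|v_{tl}|^2\le C$;
- (C4) $\sum_T\sum_{t\ne t'\in T}\sum_l|y_t|^2|y_{t'}|^2|v_{tl}|^2|v_{t'l}|^2\le C$.

*Then there is a law $\nu\ge c'\mu$ under which any seven coordinates are independent and uniform. The constant $c'>0$ depends only on the constants in these hypotheses.*

### 5.3 Proof of Theorem 2

*Step 1: scales.* Put $m=m_0$, $\epsilon=m^{-s-1/2}$, $h=n^{-\rho_1/s}$ and $b=\lceil n/m^2\rceil$. Let $B\asymp m^{s/a}$ be a multiple of $b$. This is possible because $b\asymp m^{(2s-1)/(2a)}$ and $m^{s/a}/b\asymp m^{1/(2a)}$. Note that $s>1/2$. Direct calculation gives
$$n\epsilon^2b^{2a-1}\asymp nh^{2s+1}B^{2a-1}\asymp1,\tag{9}$$
$$\frac{h^{2s+1}}{\epsilon^2}\asymp\frac{mB}n\asymp m^{1/(2a)-1},\qquad\frac{h^{2s}}{B\epsilon^2}\asymp\frac m{nh}\asymp n^{-\frac{4s^2-2a}{(2s+1)(2s+4a-1)}}.\tag{10}$$
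Both quantities in (10) are at most $n^{-c}$, because $1/2<a<2s^2$.

Extra observations can only help the estimator, so we may assume that $B$ divides $n$. Cut the indices into long blocks $T$ of length $B$, and these into short blocks $t$ of length $b$. There are $r\le m^2$ short blocks.

Let $g_0(\zeta)=h^s\phi(1/2+(\zeta-z)/h)$, and let $J_0$ be the interval of length $h$ centred at $z$. Divide a fixed closed interval $J\subset(0,1)\setminus\{z\}$ into $m$ equal bins $J_l$, and let $\phi_l$ be $\phi$ rescaled to $J_l$. The functions $g_0$ and $g_l=m^{-s}\phi_l$ satisfy the first hypothesis of Lemma 1. We shall use $x=(1,u_1m^{-1/2},\dots,u_mm^{-1/2})$, for which $|x|^2=2$.

*Step 2: a base sample.* Draw an iid design $(X_i^*,Z_i)$. Define
$$A_T=(X_i^*g_0(Z_i))_{i\in T},\qquad A_{tl}=(X_i^*\phi_l(Z_i))_{i\in t}.$$
The restriction of $P_TA_T$ to a short block $t\subset T$ lies in $\mathcal W_t$. Let $\epsilon y_t$ be its coordinate vector in the basis of Lemma 2. Let $v_{tl}=\sum_{i\in t}X_i^*\phi_l(Z_i)w_i$, the coordinate vector of $P_tA_{tl}$.

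We claim that, with probability at least $1/2$, (C1)–(C4) hold and (7) holds for every $t$. Call this event $\Omega$.

We say *almost always* when the failure probability is smaller than every power of $n$. We use the following consequence of truncation and Bernstein's inequality. If at most $n$ independent nonnegative variables have total mean at most $C$, and each is almost always at most $n^{-c}$, then their sum is almost always at most $C+1$.

Put $N=\min(b,m)\ge n^c$. Almost always, each bin receives at most $(1+b/m)\log^2n$ points from each short block. Given the $Z_i$, the $v_{tl}$ are independent centred Gaussian vectors, and the conditional mean of $\sum_l|v_{tl}|^2$ is at most $d$. Hence, almost always,
$$|v_{tl}|^2\le CN^{-1}\log^4n,\qquad\sum_l|v_{tl}|^2\le d+1.$$
Similarly, $J_0$ almost always receives at most $(1+Bh)\log^2n$ points from each long block. By (10),
$$\sum_{t\in T}|y_t|^2=\epsilon^{-2}|P_TA_T|^2\le C\epsilon^{-2}(h^{2s}/B+h^{2s+1})\log^4n\le n^{-c}.$$
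This proves (C1). Condition (C2) almost always holds, because its summands are independent with means at most $d^2/m^2$.

By (10), $E\sum_t|y_t|^2\le Cm$. So $\sum_t|y_t|^2\le C'm$ with probability at least $3/4$. Now condition on the indices and values of the points that fall in $J_0$. This fixes the $y_t$, leaves the short blocks independent, and gives $E|v_{tl}|^2\le C/m$. Thus, when $\sum_t|y_t|^2\le C'm$, (C3) almost always holds. The conditional mean of the sum in (C4) is then at most $Cm^{-1}\sum_T(\sum_{t\in T}|y_t|^2)^2\le Cn^{-c}$.

For (7), fix $t$ and $\xi\ne0$. We have $\sum_i\langle\xi,w_i\rangle^2=|\xi|^2$, and each term is at most $C|\xi|^2/b$. So at least $cb$ indices have $\langle\xi,w_i\rangle^2\ge|\xi|^2/(2b)$. The middle third of a given bin receives at least $c\max(1,b/m)$ of these indices with probability at least $c\min(1,b/m)$. Multinomial counts are negatively associated, so Chernoff's bound applies to them (Dubhashi and Ranjan 1998). Except with probability $e^{-cN}$, there are therefore at least $cN$ such bins.

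For each such bin, $\langle\xi,v_{tl}\rangle$ is conditionally normal with variance at least $c|\xi|^2/N$. Its squared sine exceeds $c\min(1,|\xi|^2/N)$ with probability at least $1/2$, independently over bins. Hence the left side of (7) is at least $c\min(N,|\xi|^2)$, except with probability $Ce^{-cN}$. Under (C1), both sides of (7) are $n$-Lipschitz in $\xi$. A union bound over $t$ and a net of mesh $n^{-2}$, which has polynomial size, proves the claim.

*Step 3: the design.* On $\Omega$, take $\mu_t$ from Lemma 3 and draw $(\sigma,\eta)$ from the law $\nu$ of Lemma 5. For measurability, use the admissible $\nu$ of least Euclidean norm. Off $\Omega$, draw the signs uniformly. Set
$$X_i=\begin{cases}\sigma_{tl}X_i^*,& i\in t,\ Z_i\in J_l,\ l\ge1,\\ \eta_TX_i^*,& i\in T,\ Z_i\in J_0,\\ X_i^*,&\text{otherwise.}\end{cases}$$
Given the base sample, any seven design points involve at most seven signs, which are independent and uniform. Their joint law is therefore the same as if all signs were independent and uniform. In that case the design is iid, by the symmetry of $X_i^*$. So the resulting law $P_n$ belongs to $\mathcal D_7$, and the pairs $(|X_i|,Z_i)$ are iid.

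*Step 4: the information.* Work on $\Omega$, with signs drawn from the planted law. The vector in Lemma 1 is
$$A=\sum_T\eta_TP_T^\perp A_T+\epsilon\sum_{t,l}u_l\sigma_{tl}P_t^\perp A_{tl}+R,$$
where the restriction of $R$ to $t\subset T$ lies in $\mathcal W_t$ and has coordinates
$$\epsilon\Big(\eta_Ty_t+\sum_lu_l\sigma_{tl}v_{tl}\Big).$$
This vector has length at most $\gamma$, so $Q(R)\le C$ by Lemma 2.

The second moment matrix of the signs $u_l\sigma_{tl}$ is block diagonal in $T$. By (8), its off-diagonal entries are at most $C|v_{tl}||v_{tl'}|$ in absolute value within a row. Between two rows of one long block, they are at most $C|y_t||y_{t'}||v_{tl}||v_{t'l'}|$. By (C1), the matrix has bounded operator norm. Hence, averaging over the signs,
$$EQ(A)\le C\Big\{1+\sum_TQ(P_T^\perp A_T)+\epsilon^2\sum_{t,l}Q(P_t^\perp A_{tl})\Big\}.$$
The $X_i^*$ are independent and centred given the $Z_i$. So Lemma 2 and (9) give
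$$E\{Q(A)1_\Omega\}\le C(1+nh^{2s+1}B^{2a-1}+n\epsilon^2b^{2a-1})\le C .$$
With planted signs, therefore, $\Omega$ holds and $\min_uQ(A)\le4C$ with probability at least $1/4$. Since $\nu\ge c'\mu$, we have $\min_uQ(A)\le4C$ with $P_n$-probability at least $c'/4$. Lemma 1 completes the proof, as $g_0(z)=n^{-\rho_1}$. □

### 5.4 Proof of Theorem 3

Let $m\asymp n^{1/(2s+1)}$ and $b\asymp\log^2n$ be powers of two. We may assume that $b$ divides $n$. Divide $[0,1)$, viewed as a circle, into $m$ equal bins, with $z$ at the centre of bin $l_0$. Label the bins by a vector space $\mathbb V$ over $\mathbb F_2$. Label the positions within a block of length $b$ by another such space $\mathbb U$.

Draw a uniformly random linear map $L:\mathbb U\to\mathbb V$ and independent uniform $\beta_t\in\mathbb V$. Put the point at position $i$ of block $t$ in bin $\beta_t+Li$. Any three distinct elements of $\mathbb U$ are affinely independent, so the bin labels are three-wise independent and uniform.

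Independently of the labels, draw iid uniform relative positions $\zeta_i$ within the bins, and iid standard normal $X_i^*$. Put $v_i=X_i^*\phi(\zeta_i)w_i$. With probability tending to one, every block satisfies the hypotheses of Lemma 3 with $y=0$. Indeed, $|v_i|^2\le CX_i^{*2}/b$ gives the size conditions. The proof of (7) above applies with single points in place of bins and $N=b$.

On this event, let $\mu_t$ be the law from Lemma 3. By (8), the part of $\mu_t-1$ of degree at most 7 has bounded $L_2$ norm. Let $\tilde H_t$ be the bounded function that Lemma 4 associates with $\mu_t-1$. For a small constant $c$, draw the signs $\sigma_i$ from the density
$$c\prod_t\mu_t+(1-c)\prod_t\Big(1-\frac c{1-c}\tilde H_t\Big).$$
Among sets of one, two or three indices, only pairs within a block can have a nonzero Fourier coefficient in either product. For these the two contributions cancel. Off the event, use uniform signs. With $X_i=\sigma_iX_i^*$, the design belongs to $\mathcal D_3$.

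Apply Lemma 1 to the bumps $m^{-s}\phi_l$ on the $m$ bins, with $l_0$ as the distinguished index. Take $x$ to be the indicator of the coset $l_0+L\mathbb U$, so that $|x|^2\le b$.

The vector $A$ in Lemma 1 vanishes on block $t$ unless $\beta_t$ lies in this coset, which has probability at most $b/m$. In that case $A_i=m^{-s}\sigma_iX_i^*\phi(\zeta_i)$ throughout the block, and $|P_tA|\le\gamma$ under $\mu_t$. As in Step 4, the mean of $Q(A)$ under $\prod\mu_t$, on the event above, is at most
$$C\{1+m^{-2s}(nb/m)b^{2a-1}\}\le Cb^{2a}.$$
So Lemma 1 applies with $M=Cb^{2a}$ and a constant $\pi_0$. It gives the bound $cm^{-s}b^{-a}$. □

## Appendix: Proofs of the lemmas

**Proof of Lemma 1** Let $\theta_2=\kappa\sum\xi_lg_l$. Give the $\xi_l$ independent densities $\cos^2(\pi\xi/2)$ on $[-1,1]$, as is customary with the van Trees inequality. Condition on a design for which $x$ exists.

Shifting $\xi$ by $\tau x$ changes the prior by at most $C\tau|x|$ in Hellinger distance, because the square root of the density has a square integrable derivative. It changes the Gaussian law of $Y$ by at most $C\tau M^{1/2}$ in total variation. Choose $\tau=cM^{-1/2}$ so that the two total variation distances sum to at most $1/2$.

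Suppose that an estimator $\hat\xi$ has $|\hat\xi-\xi_0|<\tau/2$ with Bayes probability $q$. The disjoint event $|\hat\xi-\xi_0-\tau|<\tau/2$ then has probability at least $q-1/2$. Hence $q\le3/4$. Now average over the design. □

**Proof of Lemma 2** For $x\in\mathbb R^n$ we have $|\hat x|^2\le n|x|^2$. So at least half of $\int|\hat x|^2$ comes from points at distance at least $c/n$ from $\Lambda$. This gives $x'\Gamma x\ge cn^{-2a}|x|^2$, and the first claim.

The spaces $\mathcal W_I$ are translation invariant, so take $I=\{1,\dots,b\}$. The Gram matrix of the vectors $b^{-1/2}((i/b)^\nu e^{\mathrm i\lambda i})_i$ converges to a block diagonal matrix of Hilbert matrices, which is nonsingular. This gives the second claim.

It follows that $A=P_I^\perp\delta_i$ has bounded $\ell_1$ norm. Its transform vanishes to order $\lceil a\rceil$ on $\Lambda$. By Taylor's theorem,
$$|\hat A(\lambda)|\le C\min\{1,b\operatorname{dist}(\lambda,\Lambda)\}^{\lceil a\rceil}.$$
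Therefore
$$Q(A)=\sup_x(2x'A-x'\Gamma x)\le\frac1{2\pi}\int\frac{|\hat A|^2}{\psi}\le Cb^{2a-1}.\qquad\square$$

**Proof of Lemma 3** Let $\chi$ be a smooth even probability density supported in the unit ball of $\mathbb R^d$. Take $\mu(\sigma)$ proportional to $\chi((\sum\sigma_lv_l+y)/\gamma)$. By Fourier inversion, $\hat\mu(S)=I(S)/I(\emptyset)$, where
$$I(S)=\mathrm i^{|S|}\int\hat\chi(\gamma\xi)e^{\mathrm i\langle\xi,y\rangle}\prod_{l\in S}\sin\langle\xi,v_l\rangle\prod_{l\notin S}\cos\langle\xi,v_l\rangle\,d\xi .$$
By parity, the exponential may be replaced by $\cos\langle\xi,y\rangle$ for even $|S|$, and by $\mathrm i\sin\langle\xi,y\rangle$ for odd $|S|$.

Use $|\cos x|\le e^{-(\sin^2x)/2}$ and (7) for $|\xi|\le\gamma^{-2}$, and the rapid decay of $\hat\chi$ beyond. For $|S|\le7$, these show that
$$\int(1+|\xi|)^8|\hat\chi(\gamma\xi)|\prod_{l\notin S}|\cos\langle\xi,v_l\rangle|\,d\xi\le C.$$
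Hence $|I(S)|$ obeys the bounds in (8).

The same estimate shows that the region $|\xi|>R$ contributes at most $C/R$ to $I(\emptyset)$. For fixed $R$ and large $n$, the integrand of $I(\emptyset)$ is positive on $|\xi|\le R$ and bounded below by a constant on $|\xi|\le1$. Taking $R$ large gives $I(\emptyset)\ge c$. □

**Proof of Lemma 4** A polynomial $p$ of degree at most 7 on the cube satisfies $\|p\|_2\le e^7\|p\|_1$ (O'Donnell 2014, Theorem 9.22). So the functional $p\mapsto EHp$ has norm at most $e^7\|H^{\le7}\|_2$ with respect to $L_1$. Extend it by the Hahn–Banach theorem, and take the even or odd part if required. □

The proof of Lemma 5 needs one more lemma. Unmarked expectations over signs are now under the uniform law.

**Lemma 6** *Partition the coordinates of a cube into groups. Let $h_j$ be a vector-valued function of group $j$ that is even and has mean zero. If $p\ge0$ has degree at most 7 and $Ep=1$, then*
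$$\sum_{j<j'}E\big[p\,\langle h_j,h_{j'}\rangle\big]\le C\Big(E\big\|\textstyle\sum_jh_jh_j'\big\|^2\Big)^{1/2}.$$

*Proof* Draw two independent uniform copies $x_j^+,x_j^-$ of each group, and independent uniform signs $\tau_j$. For a sign vector $\omega$, put
$$q(\omega)=E_\tau\,p\big((\tau_jx_j^{\omega_j})_j\big).$$
Averaging over $\tau$ leaves only monomials of even degree in each group. Each involves at most three groups, so $q\ge0$ has degree at most 3.

Let $k_j=h_j(x_j^+)-h_j(x_j^-)$, and let $\mathsf K$ be the Gram matrix of the $k_j$. By evenness,
$$\omega_jk_j=h_j(\tau_jx_j^{\omega_j})-h_j(x_j^{-\omega_j}).$$
The unselected copies are independent of the selected ones, and $Eh_j=0$. So the left side in the lemma equals $E\sum_{j<j'}\hat q(\{j,j'\})\mathsf K_{jj'}$.

We use the sine device of Krivine (1979), and may assume $\mathsf K\neq0$. The off-diagonal part of $\mathsf K$ has norm at most $\|\mathsf K\|$, and the operator norm is submultiplicative under entrywise products. As $\sinh(\pi/4)<1$, the matrix with unit diagonal and off-diagonal entries $-\sin\{\pi\mathsf K_{jj'}/(4\|\mathsf K\|)\}$ is a correlation matrix.

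The signs of a centred Gaussian vector with this covariance have vanishing odd moments and correlations $-\mathsf K_{jj'}/(2\|\mathsf K\|)$. The mean of $q$ under these signs is nonnegative, so
$$\sum_{j<j'}\hat q(\{j,j'\})\mathsf K_{jj'}\le2\|\mathsf K\|\,\hat q(\emptyset).$$
Finally, $E\hat q(\emptyset)^2\le Ep^2\le e^{14}$, and $\|\mathsf K\|\le2\sum_\pm\|\sum_jh_j(x_j^\pm)h_j(x_j^\pm)'\|$. The Cauchy–Schwarz inequality completes the proof. □

We also use two published inequalities, for matrices with dimensions at most $D$, where $D\ge3$.

**(M1)** For independent positive semidefinite random matrices $M_j$ (Chen et al. 2012, Theorem A.1),
$$\big(E\|\textstyle\sum M_j\|^2\big)^{1/2}\le2\|\sum EM_j\|+C\log D\,\big(E\max\|M_j\|^2\big)^{1/2}.$$

**(M2)** For fixed matrices $M_j$ that are orthogonal in the trace inner product, and independent uniform signs $\sigma_j$,
$$\big(E\|\textstyle\sum\sigma_jM_j\|^4\big)^{1/4}\le C\big\{\|\sum M_jM_j'\|^{1/2}+\|\sum M_j'M_j\|^{1/2}+(\log D)^{3/2}\max\|M_j\|_F\big\}.$$
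For Gaussian coefficients, (M2) follows from Corollary 2.2 and Lemma 2.5 of Bandeira et al. (2023). The case of signs then follows by Jensen's inequality.

**Proof of Lemma 5** It suffices to prove that $E_\mu p\le C$ for every $p\ge0$ of degree at most 7 with $Ep=1$. Indeed, Farkas' lemma then represents $p\mapsto Ep-C^{-1}E_\mu p$, on polynomials of degree at most 7, by a nonnegative measure. Adding $\mu/C$ to that measure gives $\nu$. Fix such a $p$.

*Step 1: a cubic polynomial.* Write $\mu_t^{\le7}=1+H_t+O_t$, with $H_t$ even and of mean zero, and $O_t$ odd. By (8) and (C1),
$$\|H_t\|_2\le C,\qquad\|O_t\|_2\le C|y_t|.$$
A superscript $u$ denotes evaluation at $(u_l\sigma_{tl})_l$. Define
$$F(\alpha,\beta)=E_uE\Big[p\prod_T\Big\{(1-\beta)\prod_{t\in T}(1+\alpha H_t^u)+\beta\prod_{t\in T}(1+\alpha H_t^u+\eta_TO_t^u)\Big\}\Big].$$
Then $F(0,0)=1$ and $F(1,1)=E_\mu p$.

Expand the product. Each power of $\alpha$ comes with at least two coordinates of a row. Each power of $\beta$ comes with at least one factor $\eta_TO_t^u$, and hence with at least two further coordinates. These lie in two different rows, or else one of them is $\eta_T$. Since $p$ has degree at most 7, $F$ has total degree at most 3.

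*Step 2: positivity.* We show that $F\ge0$ on $[-\delta,\delta]^2$ for a constant $\delta>0$. Replace $H_t$ and $O_t$ by the bounded functions of Lemma 4. This does not change $F$. For small $|\alpha|$ we have $1+\alpha\tilde H_t\ge1/2$, and the factor for $T$ equals
$$\prod_{t\in T}(1+\alpha\tilde H_t^u)\cdot\Big[1+\beta\Big\{\prod_{t\in T}(1+\eta_To_t)-1\Big\}\Big].$$
Here $o_t=\tilde O_t^u/(1+\alpha\tilde H_t^u)$ is odd in row $t$, and $|o_t|\le C|y_t|$.

Multiply each row $t$ by a new uniform sign $\tau_t$, and condition on $u$ and the original rows. The first product does not depend on $\tau$. In the variables $(\eta,\tau)$, $p$ is nonnegative and has degree at most 7. The expression in braces becomes $\prod_{t\in T}(1+\eta_T\tau_to_t)-1$, which has bounded $L_2$ norm by (C1). By Lemma 4, we may replace it by a bounded function without changing the expectation. For small $|\beta|$, every factor is then nonnegative.

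All norms on the space of cubic polynomials are equivalent. Therefore
$$F(1,1)\le C\int_{[-\delta,\delta]^2}F=4C\delta^2\{1+\delta^2(F_{20}+F_{02})/3\},$$
where $F_{20}$ and $F_{02}$ are the coefficients of $\alpha^2$ and $\beta^2$. It remains to bound these two numbers from above.

*Step 3: the coefficient $F_{20}$.* We have $F_{20}=\sum_{t<t'}E[p\,E_uH_t^uH_{t'}^u]$. Averaging over $u$ forces the two rows to use the same set of columns. That set has even size, and twice its size is at most 7, so it is a pair. With $c_{tll'}=\hat\mu_t(\{l,l'\})$,
$$F_{20}=\sum_{t<t'}E\Big[p\sum_{l<l'}c_{tll'}c_{t'll'}\sigma_{tl}\sigma_{tl'}\sigma_{t'l}\sigma_{t'l'}\Big].$$
Split the columns at random into sets $L$ and $R$. Each pair is separated with probability $1/2$. So $F_{20}$ is twice the average, over splits, of the sum in Lemma 6 with the rows as groups and
$$h_t=(c_{tll'}\sigma_{tl}\sigma_{tl'})_{l\in L,\,l'\in R}.$$
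It suffices to show that $E\|M\|^4\le C$, where $M$ is the matrix with rows $h_t$.

Condition on the columns in $R$, and put $x_{tl}=(c_{tll'}\sigma_{tl'})_{l'\in R}$. Then $M=\sum_{t,\,l\in L}\sigma_{tl}M_{tl}$, where $M_{tl}$ contains $x_{tl}$ in row $t$ and column block $l$, and is zero elsewhere. These matrices are orthogonal, and $\|M_{tl}\|_F\le C|v_{tl}|\le Cn^{-c}$. The matrix $\sum M_{tl}M_{tl}'$ is diagonal, with bounded entries by (C1). Also
$$\sum_{t,l}M_{tl}'M_{tl}=\sum_t\bigoplus_{l\in L}x_{tl}x_{tl}' .$$
The summands on the right are independent, with norms at most $Cn^{-2c}$. The mean of the sum is diagonal with entries $\sum_tc_{tll'}^2$, which are bounded by (C2). By (M1), the norm of the sum has bounded second moment. Now (M2) gives $E\|M\|^4\le C$.

*Step 4: the coefficient $F_{02}$.* Put $\Phi_T^u=\prod_{t\in T}(1+\eta_TO_t^u)-1$. Then
$$F_{02}=\sum_{T<T'}E[p\,E_u\Phi_T^u\Phi_{T'}^u].$$
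Delete from $\Phi_T^u$ all monomials of degree greater than 7 in $\sigma$, which does not change this sum. Let $h_T$ be the vector of coefficients of the monomials $u^S$, $|S|\le7$, in what remains. Then $E_u\Phi_T^u\Phi_{T'}^u$ may be replaced by $\langle h_T,h_{T'}\rangle$.

The vector $h_T$ has dimension at most $(m+1)^7$. It is an even, mean zero function of the group consisting of $\eta_T$ and the rows in $T$. By (C1),
$$E|h_T|^2\le\prod_{t\in T}(1+C|y_t|^2)-1\le Cn^{-c}.$$
Its entries have degree at most 8. Hypercontractivity and Minkowski's inequality give $E|h_T|^{2q}\le C_qn^{-cq}$ for each $q\ge1$. Hence $E\max_T|h_T|^4\le Cn^{-c}$.

Different entries of $h_T$ involve disjoint sets of monomials, so $Eh_Th_T'$ is diagonal. If $l\in S$, every monomial in entry $S$ uses column $l$ in some row. By (8) and (C1), the corresponding diagonal element is at most
$$C\sum_{t\in T}|y_t|^2|v_{tl}|^2 .$$
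If $S=\emptyset$, every monomial uses some column in two different rows. That diagonal element is at most
$$C\sum_l\sum_{t\ne t'\in T}|y_t|^2|y_{t'}|^2|v_{tl}|^2|v_{t'l}|^2 .$$
By (C3) and (C4), $\|\sum_TEh_Th_T'\|\le C$. Then (M1) and Lemma 6 give $F_{02}\le C$. □
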